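# Recovering from Saturation: Lower Bounds for Data-Independent Compensated Summation in P3109

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Park, Lim and Nagarakatte proved that `FastTwoSum` returns the exact overflow error when a signed P3109 format saturates. A summation built from `FastTwoSum` therefore never loses information. We ask how much work it takes to turn that information into the sum of $n$ terms whose total is in range. The only operation allowed is `FastTwoSum`, applied in place in an order that does not depend on the data.

In every signed format, any sequence of summation orders needs $(\frac1{16}-o(1))(\lg n/\lg\lg n)^2$ passes merely to keep the error below the largest finite value on all such inputs. Independently shuffled orders almost always need $(\frac12-o(1))\lg^2 n/\lg\lg n$ passes. The second bound is sharp, including its constant, if the format is a uniform grid or its precision $P$ satisfies $n\le 2^{P-1}$. In those cases the first bound is optimal up to a factor $O(\log\log n)$. Networks not organized into passes need $\Omega(n\log n)$ calls, which is tight for uniform grids.

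## 1 Introduction

The P3109 formats for machine learning [8] can saturate: a result that is too large is replaced by the largest finite value $M$. Saturating addition is far from associative. Added from left to right, $M+M-M-M$ evaluates to $-M$.

The FLoPS formalization of Chang et al. [6] suggests a remedy. It shows that `FastTwoSum` recovers exactly the amount that saturation removes. Overflow errors can thus be stored like rounding errors and added back in a later pass, as in compensated summation [10]. When nothing overflows, one pass already meets the classical error bound for summation. One might hope that, when partial sums do overflow, a few more passes restore that bound.

**From two operands to $n$.** We show that they do not, and we determine the number of passes almost exactly. Call an algorithm *safe* if its error is less than $M$ whenever the true sum lies in $[-M,M]$. Write $\lg=\log_2$ and
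$$\tau(n)=\frac{\lg^2 n}{2\lg\lg n}.$$
We study algorithms that apply `FastTwoSum` in place to a data-independent sequence of register pairs. This excludes rescaling, wider accumulators and sorting by sign. Our bounds on the cost of safety are as follows.

| Algorithm | Necessary in every signed format | Sufficient |
|---|---|---|
| Passes in the best possible orders | $(\frac1{16}-o(1))(\lg n/\lg\lg n)^2$ passes | $(1+o(1))\tau(n)$ passes (a) |
| Independently shuffled passes, with probability $1-o(1)$ | $(1-o(1))\tau(n)$ passes | $(1+o(1))\tau(n)$ passes (a) |
| Arbitrary networks | $\frac13 n(\lg n-1)$ calls | $O(n\log n)$ calls (b) |

(a) If the format is a uniform grid or $n\le2^{P-1}$. (b) If the format is a uniform grid.

The lower bounds use only the inputs $0$ and $\pm M$, so neither more precision nor another rounding mode helps. The first row is the main result (Section 4). The second gives a sharp threshold (Section 5). The third shows that organizing the work into passes costs an extra factor $(\log n)^{1-o(1)}$ on uniform grids (Section 6).

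## 2 Background

**Signed P3109 formats.** Fix a signed format with bitwidth $K$ and precision $P$, where $1\le P<K$. Its finite values form a set $F=-F$ with maximum $M$. If $P=K-1$, the exponent field has one bit and $F$ is a uniform grid [8]. This case is saturating fixed-point arithmetic. We write $\operatorname{clip}(z)=\max(-M,\min(M,z))$.

**Saturating FastTwoSum.** For $|a|\ge|b|$, `FastTwoSum` [7] computes
$$s=\circ(a+b),\qquad z=\circ(s-a),\qquad \delta=\circ(b-z).$$
We take $\circ$ to be round-to-nearest-even followed by `SatFinite`, so $s$ is an element of $F$ nearest to $a+b$. Chang et al. [6] prove $\delta=a+b-s$ in two cases:

- $|a+b|\le M$ (their Exact Error Computation theorem);
- $|a+b|>M$ and $|s|=M$ (their Exact Overflow Error Computation theorem).

These cases cover all $a,b\in F$ with $|a|\ge|b|$. A *gate* orders its two operands by magnitude and returns $(s,\delta)$. It *overflows* if $|a+b|>M$.

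Let $h$ be the largest $|\delta|$ returned by a gate that does not overflow. Then $h\le2^{-P}M$, and $h=0$ for a uniform grid. The following facts hold for operands $a,b$ in either order.

- **(G1)** $|\delta|\le\min(|a|,|b|)$, because $a$ and $b$ are candidates for $s$. Hence $s-a=b-\delta$ lies between $0$ and $2b$.
- **(G2)** If the gate overflows, then $a,b,s,\delta$ are nonzero with a common sign, and $|s|=M$. Otherwise $|\delta|\le h$.

**Comparator networks.** We use two classical theorems. A comparator network that always sends the $k$ largest of $m$ inputs to $k$ designated wires has at least $(m-k)\lceil\lg(k+1)\rceil$ comparators [2]. There are sorting networks on $m$ wires with $O(m\log m)$ comparators [1].

## 3 The Summation Framework

We use the accumulation networks of Zhang and Aiken [13], with saturating gates.

**Definition 1 (Networks and Schedules).** A *network* on registers $x_1,\dots,x_n$ is a fixed sequence of updates $(x_i,x_j)\leftarrow\operatorname{gate}(x_i,x_j)$ with $i\ne j$, together with an output register. Let $S$ be the sum of the inputs and $y$ the output. The network is *safe* if $|y-S|<M$ for all inputs in $F^n$ with $|S|\le M$.

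A *pass* in the order $\pi$ performs the updates $(\pi(1),\pi(2)),\dots,(\pi(1),\pi(n))$. Register $\pi(1)$ is its *accumulator*, and the other registers are *visited*. A *schedule* is a network consisting of a sequence of passes.

The registers always sum to $S$. If nothing overflows, one pass leaves the accumulator within $(n-1)h$ of $S$.

### 3.1 Ternary Inputs

Call an input *ternary* if its entries lie in $\{-M,0,M\}$. We write these values as $-1,0,1$. On them, under any rounding mode, the gate depends only on $a+b$:

| $a+b$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $(s,\delta)$ | $(-1,-1)$ | $(-1,0)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |

Safety mentions only one register, but it constrains them all.

**Lemma 2 (Complete Cancellation).** *A safe network maps every ternary input with sum zero to the zero vector.*

*Proof.* Let $\Phi$ be the map computed on ternary vectors. By the table, $\Phi$ is coordinatewise monotone. By safety, the output register holds exactly $S$ when $S\in\{-1,0,1\}$.

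We use induction on the number of nonzero entries. The zero input is clear. Given a nonzero $x$ with sum zero, replace one $-1$ by $0$ to get $x'$. Then replace one $+1$ by $0$ to get $x''$.

By induction, $\Phi(x')\ge\Phi(x'')=0$. The entries of $\Phi(x')$ sum to $1$ and its output entry is $1$, so its other entries vanish. Hence $\Phi(x)\le\Phi(x')$ is nonpositive outside the output register. Its output entry and its sum are both zero, so $\Phi(x)=0$. ∎

**Lemma 3 (Two Guards).** *In a pass on ternary values, each visited register keeps its value or becomes zero. If a stretch of consecutively visited registers contains no $-1$, then every $+1$ in it after the first two is kept.*

*Proof.* The first claim follows from the table. For the second, two values $+1$ raise the accumulator to $+1$. It stays there for the rest of the stretch, and $\operatorname{gate}(1,1)=(1,1)$. ∎

We call the first two such registers *guards*.

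**The standard order.** Up to renaming registers, pass $t$ of `SumK` [10] uses the order $(t,\dots,n,1,\dots,t-1)$. For even $n$, put $-1$ in the first half of the registers and $+1$ in the second half. In each of the first $n/2$ passes, the second half loses at most two entries. By Lemma 2, `SumK` needs at least $n/4$ passes to be safe. We now ask how much other orders can help.

## 4 Analysis of Arbitrary Schedules

We construct a zero-sum input in which one $+1$ is never cancelled. That entry needs two guards in every pass, and each guard needs its own guards in all earlier passes. Providing them separately triples the number of entries with each pass, which can defeat only $O(\log n)$ passes.

Guards must therefore be shared. We show that, whatever the orders are, a whole block of $r$ passes can be survived at the cost of a factor $11r$.

**Parameters.** Let $r\ge1$ be an integer, let $n\ge(9r)^{4r+4}$, and fix a schedule of $T=r^2$ passes. Divide it into blocks $j=1,\dots,r$ of $r$ consecutive passes. Set
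$$p=\frac1{40T},\qquad k_j=(11r)^{r-j},\qquad C_j=\frac{k_j}{p}\qquad(0\le j\le r).$$
Since $9^4=6561$,
$$16\,T\,k_0^2\,p^{-r-1}=640\,r^4\,(4840\,r^4)^r\le n/10.\tag{1}$$
In particular, $T$, $k_0$ and all $C_j$ are at most $n/10$.

**Cells.** Let $V$ be the set of registers that are never an accumulator, so $|V|\ge n-T$. In each pass, the members of $V$ form at most $T$ stretches of consecutively visited registers.

For a pass in block $j$, cut each stretch into *cells* of $\lceil n/C_j\rceil$ consecutive registers, allowing the last cell of a stretch to be shorter. The pass then has at most $C_j+T\le2C_j$ cells, each of size at most $2n/C_j$. Cells of different passes are regarded as distinct. Let $c_j(v)$ be the set of the $r$ cells of block $j$ that contain $v$.

**Peeling.** We define sets $V=G_0\supseteq G_1\supseteq\dots\supseteq G_r$. Informally, $G_j$ contains the registers that are cheap to protect through block $j$.

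Suppose $G_{j-1}$ is defined. For a set $R$ of cells of block $j$, put
$$U_0(R)=\{v\in G_{j-1}:c_j(v)\subseteq R\}.$$
For $i=1,\dots,r$, obtain $U_i(R)$ from $U_{i-1}(R)$ by deleting its first two members in every cell of the $i$th pass of the block. If a cell has fewer than two members, delete them all. Let $D(R)=U_0(R)\setminus U_r(R)$.

Only cells in $R$ contain members of $U_0(R)$, so
$$|D(R)|\le2|R|\le4rC_j.\tag{2}$$
A member of $U_{i-1}(R)$ is retained exactly when at least two other members precede it in its cell. Thus, by induction on $i$, enlarging $R$ can only enlarge $U_i(R)$.

Let $\mathbf R$ contain each cell of block $j$ independently with probability $p$. Define
$$q(v)=\Pr\big[v\notin U_r(\mathbf R\cup c_j(v))\big],\qquad G_j=\Big\{v\in G_{j-1}:q(v)\le\frac1{4k_j}\Big\}.$$

**Lemma 4 (Most Registers Can Be Protected).** $|G_r|\ge 4n/5$.

*Proof.* Adding $c_j(v)$ to $\mathbf R$ gives the same distribution as conditioning on $c_j(v)\subseteq\mathbf R$. That event has probability $p^r$. Hence, for $v\in G_{j-1}$,
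$$q(v)=p^{-r}\Pr[v\in D(\mathbf R)].$$
By (2), $\sum_v q(v)\le4rC_jp^{-r}$. Therefore
$$|G_{j-1}\setminus G_j|\le 4k_j\cdot4rC_jp^{-r}=16\,r\,k_j^2\,p^{-r-1}.$$
By (1), the $r$ blocks together remove at most $n/10$ registers. Finally, $|G_0|\ge9n/10$. ∎

**Lemma 5 (Shared Guards).** *Let $X\subseteq G_j$ with $|X|\le k_j$. There are a set $R$ of at most $5rk_j$ cells of block $j$ and a set $X'\subseteq U_0(R)$ with $|X'|\le k_{j-1}$ such that the following holds on ternary inputs. If, at the start of block $j$, every register of $X'$ holds $+1$ and no cell of $R$ contains a $-1$, then every register of $X$ holds $+1$ at the end of the block.*

*Proof.* We have $\mathbb E|\mathbf R|\le2rC_jp=2rk_j$, so $|\mathbf R|\le4rk_j$ with probability at least $1/2$. With probability at least $3/4$, every $v\in X$ lies in $U_r(\mathbf R\cup c_j(v))$. Fix an outcome with both properties and set
$$R=\mathbf R\cup\bigcup_{v\in X}c_j(v),\qquad X'=X\cup D(R).$$
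Then $|R|\le5rk_j$, and $X\subseteq U_r(R)$ by monotonicity. By (2), $|X'|\le k_j+10rk_j\le k_{j-1}$.

We claim that all registers of $X'\cap U_i(R)$ hold $+1$ after $i$ passes of the block. For $i=0$ this is assumed. Let $i\ge1$ and $v\in X'\cap U_i(R)$.

In the $i$th pass, two deleted members of $U_{i-1}(R)$ precede $v$ in its cell. They belong to $D(R)\subseteq X'$, so by induction they and $v$ hold $+1$ before this pass. The cell belongs to $R$. It still contains no $-1$, because registers of $V$ only keep their values or become zero. By Lemma 3, $v$ keeps its value.

The case $i=r$ proves the lemma. ∎

**Theorem 6 (Lower Bound for Every Schedule).** *In any signed format, if $n\ge(9r)^{4r+4}$ for an integer $r\ge1$, then no schedule with at most $r^2$ passes is safe. Hence every safe schedule has at least*
$$\Big(\frac1{16}-o(1)\Big)\Big(\frac{\lg n}{\lg\lg n}\Big)^2$$
*passes.*

*Proof.* Append arbitrary passes to reach exactly $T=r^2$. By Lemma 4, choose $v\in G_r$ and set $X_r=\{v\}$. For $j=r,\dots,1$, apply Lemma 5 to $X_j$ to obtain cells $R_j$ and a set $X_{j-1}\subseteq G_{j-1}$.

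The cells in $R_1,\dots,R_r$ cover $X_0$. In total they cover at most
$$\sum_{j=1}^r5rk_j\cdot\frac{2n}{C_j}=10Tpn=\frac n4$$
registers. Also $|X_0|\le k_0\le n/10$. We may therefore put $+1$ in $X_0$, put $-1$ in $|X_0|$ uncovered registers, and put $0$ elsewhere.

This input has sum zero, and no covered register ever holds $-1$. By Lemma 5, applied block by block, $v$ holds $+1$ at the end. A register of $V$ that becomes zero stays zero, so $v$ also holds $+1$ at the end of the original schedule. By Lemma 2, that schedule is not safe.

For the asymptotic form, take $r=\lfloor(\frac14-\varepsilon)\lg n/\lg\lg n\rfloor$ with $\varepsilon>0$ arbitrarily small. ∎

## 5 Analysis of Shuffled Schedules

**Definition 7 (Shuffled Schedule).** Register 1 is the output and the accumulator of every pass. The other $n-1$ registers, called *slots*, are visited in an independent, uniformly random order in each pass.

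The orders are drawn once, and the resulting schedule must work for all inputs. Throughout this section, $L=\lg n$.

### 5.1 Enough Passes

Assume
$$2nh\le M.\tag{3}$$
This holds for all $n$ in a uniform grid, and for $n\le2^{P-1}$ in any signed format.

A slot with a nonzero input is *live* as long as all its gates have overflowed. It *dies* at its first gate that does not overflow. Slots with input zero are dead from the start. By (G1) and (G2), a live slot has the sign of its input, and a dead slot has magnitude at most $h$.

**Lemma 8 (Sign Changes Kill Slots).** *Assume (3). Suppose a pass visits a positive slot $v$ before a negative slot $v'$, and both are live after the pass. Then a negative slot between them dies in this pass. The same holds with the signs exchanged.*

*Proof.* The accumulator equals $M$ just after $v$. Let $v''$ be the first negative slot after $v$ that is live when visited. It comes no later than $v'$.

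By (G1), positive slots do not lower the accumulator, and each dead slot lowers it by at most $2h$. By (3), the accumulator is nonnegative on reaching $v''$. That gate does not overflow, so $v''$ dies. In particular $v''\ne v'$. ∎

**Lemma 9 (Final Pass).** *Assume (3). If all live slots have the same sign at the start of a pass, then at its end the accumulator $y$ satisfies*
$$|y-\operatorname{clip}(S)|\le2(n-1)h.\tag{4}$$

*Proof.* By symmetry, suppose no live slot is negative. Every slot is then at least $-h$ throughout the pass. Thus $S\ge y-(n-1)h$, and since $y\le M$, also $\operatorname{clip}(S)\ge y-(n-1)h$.

If no slot is live at the end, we likewise get $\operatorname{clip}(S)\le y+(n-1)h$. Otherwise the accumulator equalled $M$ during the pass, and each later slot lowered it by at most $2h$. Then $y\ge M-2(n-1)h\ge\operatorname{clip}(S)-2(n-1)h$. ∎

It remains to eliminate one sign. For disjoint sets $X,Y$ of slots, restrict an order $\pi$ to $X\cup Y$. Let $d_\pi(X,Y)$ count the places where a member of $X$ is immediately followed by a member of $Y$.

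Put $\gamma=1/\lg L$. A block of $r$ orders is *$k$-mixing* if
$$\sum_{\pi\text{ in the block}}d_\pi(X,Y)\ge\gamma rk$$
for all disjoint $X,Y$ of size $k$. Let $\kappa$ denote the smaller of the numbers of positive and negative live slots.

**Lemma 10 (Mixing Shrinks the Minority).** *Assume (3). If $\kappa<\gamma rk$ before a $k$-mixing block of $r$ passes, then $\kappa<k$ after it.*

*Proof.* Otherwise choose sets $X$ of $k$ positive slots and $Y$ of $k$ negative slots that are live after the block. The places counted by $d_\pi(X,Y)$ span disjoint stretches of $\pi$. By Lemma 8, a negative slot dies in each. So at least $\gamma rk$ negative slots were live before the block. Exchanging $X$ and $Y$ gives the same count for positive slots, a contradiction. ∎

**Lemma 11 (Random Blocks Mix).** *Fix $0<\eta\le\frac12$ and let $n$ be sufficiently large. A block of $r$ independent random orders is $k$-mixing with probability at least $1-n^{-\eta}$ in each of these cases:*

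1. *$\sqrt L\le k\le n$ and $r=\lceil\lg(n/k)+\eta L\rceil$;*
2. *$k=1$ and $r=\lceil3L\rceil$.*

*Proof.* Fix $X$ and $Y$. Their $\binom{2k}{k}$ interleaving patterns are equally likely, and $\binom kd^2$ of them have $d_\pi=d$. With $\beta=\binom{2k}k^{1/(2k)}$,
$$\mathbb E\,\gamma^{2d_\pi}=\beta^{-2k}\sum_d\binom kd^2\gamma^{2d}\le\Big(\frac{1+\gamma}\beta\Big)^{2k}.$$
By independence and Markov's inequality,
$$\Pr\Big[\sum_\pi d_\pi<\gamma rk\Big]\le(\lambda/\beta)^{2kr},\qquad\text{where }\lambda=\gamma^{-\gamma}(1+\gamma)=1+o(1).$$
There are at most $(en/k)^{2k}$ pairs $(X,Y)$. The block therefore fails with probability at most
$$\Big[\frac{en}k\Big(\frac\lambda\beta\Big)^r\Big]^{2k}.$$
In case 1, $\beta\ge2(2k+1)^{-1/(2k)}=2-o(1)$ and $r=O(L)$, so the bracket is at most $n^{-\eta+o(1)}$. In case 2, $\beta=\sqrt2$, so the bracket is at most $n^{-1/2+o(1)}$. Since $2k\ge2$, the claim follows. ∎

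**Theorem 12 (Recovery Above the Threshold).** *Fix $0<\varepsilon<1$ and let $T\ge(1+\varepsilon)\tau(n)$. With probability $1-o(1)$, a shuffled schedule of $T$ passes satisfies (4) simultaneously for all signed formats with $2nh\le M$ and all inputs. In particular, it is safe in these formats. In a uniform grid it returns $\operatorname{clip}(S)$ exactly.*

*Proof.* Let $\eta=\varepsilon/3$ and $g=\lfloor\gamma\eta L\rfloor$. For large $n$ we have $g\ge\sqrt L$ and $\lg g=(1-o(1))\lg L$. Let $J$ be least with $g^J\ge n$.

Use successive blocks from Lemma 11 with $k=g^{J-1},\dots,g,1$. They are all mixing with probability at least $1-Jn^{-\eta}=1-o(1)$. This event does not depend on the format or the input.

Every block has $r\ge\eta L$, so $\gamma rk\ge gk$. By Lemma 10, each block improves $\kappa<gk$ to $\kappa<k$. Initially $\kappa<g^J$, so finally $\kappa=0$. By Lemma 9, (4) holds after every further pass.

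The number of passes required is at most
$$\sum_{j=1}^{J-1}(L-j\lg g+\eta L+1)+3L+2\le\frac{(1+2\eta)L^2}{2\lg g}+O(L).$$
This is less than $(1+\varepsilon)\tau(n)$ for large $n$. Safety follows because (3) gives $2(n-1)h<M$. ∎

Bound (4) is within a factor of two of the one-pass bound that holds without overflow.

### 5.2 Too Few Passes

Against random orders, guards can be shared more efficiently than in Section 4. Within a block, we keep positive guards in the first half of each order and negative guards in the second half until they are needed.

**Theorem 13 (Failure Below the Threshold).** *Fix $0<\varepsilon<1$ and let $1\le T\le(1-\varepsilon)\tau(n)$. With probability $1-o(1)$, a shuffled schedule of $T$ passes returns $-M$ on some ternary input with sum zero, in every signed format.*

*Proof.* Let $n$ be large. Generate pass $t$ by giving each slot $v$ an independent uniform key $\xi_t(v)\in[0,1]$ and visiting the slots by increasing key.

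**Parameters.** Set
$$g=\lceil9L\rceil,\qquad k_j=g^j,\qquad r_j=\lfloor L-j\lg g-8\lg L\rfloor\qquad(j\ge0).$$
The positive $r_j$ sum to at least
$$\frac{(L-8\lg L-1)^2}{2\lg g}=(1-o(1))\tau(n)\ge T.$$
We can thus divide the passes into nonempty consecutive blocks $j=0,1,\dots$, *numbered from last to first*, so that block $j$ has at most $r_j$ passes. For a pass $t$ in block $j$, let
$$w_t=\frac1{20L^2k_{j+1}}.$$
Then $w_u\le w_t$ for $u\le t$.

Reserve one slot as the *root*. From the other slots, form $2T$ disjoint pools, one for each pass and sign, each of size at least $n/(4L^2)$.

**Construction.** Working backwards, we build sets $X_T\subseteq X_{T-1}\subseteq\dots\subseteq X_0$ of slots, each slot carrying a sign. The set $X_T$ contains only the root, which is positive. The members of $X_{t-1}\setminus X_t$ are the *guards of pass $t$*. We maintain two conditions.

- **(I1)** For $1\le u\le t$, the keys $\xi_u$ of the members of $X_t$ lie in $[2w_u,1-w_u]$. Members with opposite signs have keys at least $w_u$ apart.
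- **(I2)** If $v$ is a guard of pass $t$, and $u<t$ is in the same block, then $\xi_u(v)<\frac12$ if $v$ is positive and $\xi_u(v)>\frac12$ if $v$ is negative.

The root violates (I1) with probability at most $3Tw_T=o(1)$.

Given $X_t$, list its members by their keys in pass $t$. Add a positive dummy at key $w_t$ and a negative dummy at key $1$. Split the list into maximal runs of equal sign.

For a run whose first key is $\xi$, call $(\xi-w_t,\xi)$ its *window*. By (I1), the window lies after all earlier runs, so the windows are disjoint. For each run, choose two guards of its sign whose keys $\xi_t$ lie in its window.

**Size.** Suppose that $|X_t|\le k_j$ for the last pass $t$ of block $j$, and call the members of this set old. Consider the list for any pass of the block. By (I2), the dummies and the members that are not old form two runs by themselves. Each old member adds at most two runs.

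The pass therefore needs at most $4k_j+4\le8k_j$ guards. The whole block raises the size to at most $k_j+8Lk_j\le k_{j+1}$. By induction on $j$, at most $k_{j+1}$ slots have been chosen at any point while we process block $j$.

**Existence of the guards.** For pass $t$ in block $j$, choose all positive guards and then all negative guards, each from their own pool. No key of a pool is examined before its turn.

A slot is *suitable* for a window if its key $\xi_t$ lies in the window and its keys $\xi_u$ for $u<t$ respect (I1) and (I2), given the slots already chosen. Guards of the same sign impose no conditions on one another.

For each $u<t$, (I1) excludes a set of keys of measure at most
$$(3+2k_{j+1})w_u\le\frac1{4L^2}.$$
Condition (I2) confines at most $r_j$ keys to one half of $[0,1]$. Since $T\le L^2$, the slots of the pool are independently suitable with probability at least
$$w_t\,2^{-r_j}\Big(1-\frac1{2L^2}\Big)^T\ge\frac{w_t}2\cdot\frac{k_jL^8}n=\frac{L^6}{40gn}.$$
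The expected number of suitable slots is at least $L^4/(160g)\ge L^2$. By the Chernoff bound, a window has fewer than two with probability at most $e^{-L^2/8}$.

Every block used has $r_j\ge1$, so $k_{j+1}\le gn/L^8\le n$. There are thus at most $n$ windows in all, and the construction succeeds with probability $1-o(1)$.

**The input.** Give each member of $X_0$ its sign, put $-1$ in the accumulator, and put $0$ elsewhere. We claim that after pass $t$ the accumulator holds $-1$ and the nonzero slots are exactly $X_t$, with their signs.

Assume this after pass $t-1$. Pass $t$ meets the nonzero slots in groups, each consisting of two guards followed by the non-dummy members of a run. The groups alternate in sign. Because of the dummies, the first is positive and the last is negative.

The accumulator enters each group with the opposite sign. The first guard cancels it, the second guard moves into it, and the remaining members keep their values. This proves the claim.

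At the end, only the root and the accumulator are nonzero, with values $+1$ and $-1$. Gates preserve the sum, so $S=0$, while the output is $-M$. ∎

Under (3), Theorems 12 and 13 place the threshold at $\tau(n)$. The bad input necessarily depends on the orders, as the next result shows.

**Proposition 14 (A Fixed Input).** *Assume (3). For an input chosen independently of the orders, a shuffled schedule of $T\ge1$ passes violates (4) with probability at most $n^2(5/6)^{T-1}$.*

*Proof.* Suppose that a pass starts with $a$ positive and $b$ negative live slots. By symmetry, let $a\ge b\ge1$. Let $Y$ be the negative ones, and let $X$ be a uniformly random $b$-subset of the positive ones, independent of the order. Then $\mathbb E\,d_\pi(X,Y)=b/2$.

Let $\alpha_+$ and $\alpha_-$ be the fractions of positive and negative live slots that die in the pass. Deleting one slot lowers $d_\pi$ by at most one. Lemma 8, applied to the survivors of $X\cup Y$, gives
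$$\alpha_-b\ge d_\pi(X,Y)-\alpha_-b-\#\{\text{members of }X\text{ that die}\}.$$
Taking expectations gives $2\,\mathbb E\alpha_-+\mathbb E\alpha_+\ge\frac12$, so $\mathbb E\max(\alpha_+,\alpha_-)\ge\frac16$.

Each pass thus multiplies the expectation of $ab$ by at most $5/6$. Apply Markov's inequality after $T-1$ passes, and then Lemma 9. ∎

## 6 Analysis of General Networks

We now drop the requirement that the gates form passes.

**Theorem 15 (Lower Bound for Every Network).** *In any signed format, a safe network has at least $\frac13n(\lg(n+1)-1)$ gates.*

*Proof.* Encode $-1,0,1$ by the bit pairs $00,10,11$. Given two encoded operands, merge their bits into $b_1\ge b_2\ge b_3\ge b_4$ using three comparators. By the table in Section 3.1, $b_2b_3$ encodes $s$ and $b_1b_4$ encodes $\delta$.

A network of $N$ gates thus yields a comparator network on $2n$ wires. It uses $n$ comparators to sort the input pairs and $3N$ more for the gates.

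A bit vector with exactly $n$ ones encodes a ternary input with sum zero. By Lemma 2, every pair ends as $10$. Comparators commute with thresholding, so the network sends the $n$ largest of any $2n$ distinct numbers to the first wires of the pairs. Alekseev's bound [2] gives $n+3N\ge n\lg(n+1)$. ∎

**Theorem 16 (A Matching Network).** *There is a network with $N=O(n\log n)$ gates, independent of the signed format, such that $|y-S|\le2hN$ whenever $|S|\le M$. In a uniform grid it is exact, and hence safe.*

*Proof.* Scale so that $M=1$. First use *ideal* gates on $[-1,1]$, which return $s=\operatorname{clip}(a+b)$ and $\delta=a+b-s$. They satisfy (G1) and (G2) with $h=0$, so Lemmas 8–10 apply. They also never increase $\|x\|_1$.

Suppose that only the first $m$ registers can be nonzero, where $m$ exceeds a large constant $m_0$. Apply three stages to these registers.

1. Run a $k$-mixing block with $k=\lceil m/16\rceil$. Lemma 11, with $m$ in place of $n$ and $\eta=\frac12$, provides one with $r=O(\log m)$ and $\gamma rk>m$. By Lemma 10, one sign then occurs in at most $k$ registers, including the accumulator. Since $|S|\le1$, we get $\|x\|_1\le2k+1$.
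2. Pair the registers and apply a gate to each pair. The second output is nonzero only if the first is $\pm1$. At most $\lceil m/2\rceil+2k+1\le3m/4$ registers remain nonzero.
3. Run a descending sorting network [1] with gates in place of comparators, sending $s$ to the side of the maximum. A nonzero $s$ requires at least one nonzero operand, and a nonzero $\delta$ requires two. By induction, the indicator of the nonzero registers is dominated by the comparator network's action on the initial indicator. So only the first $\lfloor3m/4\rfloor$ registers can be nonzero.

Repeat until $m\le m_0$. The total cost is $O(n\log n)$.

Then run $m_0+1$ passes on the remaining registers. By Lemma 8, every pass that leaves both signs live kills a slot. So at most one sign is live before the last pass, and Lemma 9 gives $y=S$.

It remains to replace the ideal gates by actual gates. Both outputs of an ideal gate are nondecreasing functions of $a+b$, and they sum to $a+b$. Hence the ideal gate does not increase $\ell_1$ distances. On the same operands, an actual gate differs from it by at most $2h$ in $\ell_1$. The final states therefore differ by at most $2hN$. ∎

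## 7 Related Work

`FastTwoSum` is due to Dekker [7]. Boldo, Graillat and Muller [4] studied its robustness under other rounding modes and near overflow. Park, Lim and Nagarakatte [11] showed that the error of a sum saturated by round-to-odd is representable. The closest result to ours is the exact overflow theorem of Chang et al. [6], on which our gate rests. These results concern two operands.

Ogita, Rump and Oishi [10] analyze repeated error-free passes in the absence of overflow. Zhang and Aiken [13] introduced accumulation networks and noted their resemblance to sorting networks. They verify rounding-error properties of given networks. We know of no earlier bounds on the number of passes or gates needed to recover from saturation.

Natesh and Kung [9] avoid transient overflow in narrow accumulators by reordering the terms according to sign and magnitude. Casacuberta et al. [5] use splitting by sign, and random permutations, to control the sensitivity of saturating sums. Neither work recycles overflow errors, and orders chosen from the data lie outside our model.

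Section 6 relies on Alekseev [2] and on Ajtai, Komlós and Szemerédi [1]. Adding the cells of one register to a random set, as in Lemma 4, borrows an idea from the sunflower argument of Alweiss, Lovett, Wu and Zhang [3]. Bounds of the form $(\log n/\log\log n)^2$ per element also occur for Shellsort [12], although our proof does not use those results.

## 8 Conclusion

Exact overflow errors let `FastTwoSum` preserve a sum through saturation, but they do not make that sum cheap to extract. In every signed P3109 format, data-independent in-place summation needs $\Omega(n\log n)$ gates. If it is organized into passes, it needs $\Omega((\log n/\log\log n)^2)$ of them. When $2nh\le M$, shuffled passes become safe at $(1+o(1))\lg^2n/(2\lg\lg n)$.

The bounds on passes are asymptotic and do not give useful counts for short vectors. A factor of order $\log\log n$ between Theorems 6 and 12 remains open. We also prove no upper bound on passes when $2nh>M$, where accumulated rounding errors can themselves be comparable to $M$.
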